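# A Worst-Case Energy Advantage of Unreliable Synapses for Analog Computation on Random Pools

Claude

*Autonomous unpublished manuscript*

**We prove that unreliable synapses can reduce the synaptic activity required for an analog computation from nearly quadratic to nearly linear, for networks of linear size. The task is to apply a fixed nonconstant continuous function to the firing activities of $N$ overlapping random pools of $N$ neurons each. The result must have, for every input pattern, a fixed accuracy better than that of any constant output. For any fixed release probability strictly between 0 and 1, three layers of $O(N)$ threshold neurons achieve this with $O(N\log N)$ expected synaptic events and error probability at most $1/N$. For almost all choices of the pools, a feedforward threshold network with reliable synapses, at most $M\ge N$ neurons, $d$ layers, and arbitrary real weights needs**

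$$\Omega\Big(\max\Big\{\frac{N^3}{M\log^2N},\ \frac{N^{1+1/d}}{\log N}\Big\}\Big)$$

**events. The first bound extends to recurrent networks in any fixed deterministic spiking model with $O(\log N)$ bits per neuron and synapse. For the recognition of slightly corrupted random patterns by feedforward networks, we determine the trade-off among size, depth, and activity up to logarithmic factors.**

## 1 Introduction

This article asks whether synaptic failures give a network anything that careful deterministic wiring could not provide. Maass and Natschläger (2000) proposed that they have a function on the network level. Failures turn the all-or-none response of a homogeneous pool into a graded one, and thereby support fast computation with analog variables that are encoded as fractions of firing neurons (a space-rate code). As those authors point out, graded responses can also be produced by heterogeneous thresholds or connections (Wilson & Cowan, 1972). To establish an advantage of unreliability, one therefore needs a lower bound that covers every reliable design.

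The resource that we count is synaptic activity, a major part of the energy budget of the brain (Attwell & Laughlin, 2001; Harris, Jolivet, & Attwell, 2012). The computation is the most elementary one in a space-rate code: a function such as $f(x)=x/2$ is to be applied to the activity of each of many overlapping pools, whichever neurons happen to fire. Table 1 summarizes the outcome.

**Table 1: Neuronal Hardware and the Cost of Analog Computation.**

| Hardware | Neurons | Layers | Synaptic events |
|---|---|---|---|
| Threshold neurons, any fixed release probability in $(0,1)$ | $O(N)$ | 3 | $O(N\log N)$ |
| Threshold neurons, reliable synapses | $O(N)$ | Unlimited | $\Omega(N^2/\log^2N)$ |
| Threshold neurons, reliable synapses | Unlimited | $d$ | $\Omega(N^{1+1/d}/\log N)$ |
| Any fixed deterministic spiking model, $O(\log N)$ bits per neuron and synapse | $M\ge N$ | Recurrent | $\Omega(N^3/(M\log^2N))$ |

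Note: The entries refer to $N$ random pools, a fixed nonconstant continuous $f$, and a fixed nontrivial accuracy that is required on every input.

Levy and Baxter (2002) showed that failures can save energy in a single neuron at little loss of transmitted information. Neftci, Pedroni, Joshi, Al-Shedivat, and Cauwenberghs (2016) reported savings in simulated networks. Such results leave open whether a different deterministic architecture could do equally well. Hitron and Parter (2019) proved advantages of noise for another resource, the number of neurons in timers and counters.

Circuit complexity does not settle the question either. The energy measure of Uchizawa, Douglas, and Maass (2006) counts firing neurons regardless of how many synapses they drive. Restriction methods for threshold circuits give exponents that exceed 1 by an amount exponentially small in the depth (Impagliazzo, Paturi, & Saks, 1997; Zhou & Li, 2026), although they have the merit of applying to explicit functions. A direct counting argument bounds the number of synapses that a network must *have*. It does not bound the number that it must *use*, since a sparsely active network can consult a large memory at little cost. We know of no earlier superlinear bound on synaptic activity that separates reliable from unreliable networks of unrestricted depth.

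Our main step shows that a network with little synaptic activity makes the same decisions throughout some large set of inputs that has a short description. Random pools are incompatible with every such set. This last argument is the richness method of Miltersen, Nisan, Safra, and Wigderson (1998), which Liu (2004) combined with concentration of measure to bound deterministic nearest-neighbor search. That sparse activity permits only few firing patterns was exploited by Uchizawa and Takimoto (2008). A related consequence of concentration, for the number of parameters of a robust classifier, is due to Bubeck and Sellke (2021).

In section 2 we prove the separation for feedforward networks. In section 3 we turn to recurrent networks and more detailed neuron models. Finally, in section 4 we show how far additional neurons and layers can compensate for the absence of noise.

## 2 The Cost of Fast Analog Computation in a Space-Rate Code

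Throughout, $N$ is sufficiently large, $L=\ln N$, and $1\le m\le N$.

**2.1 Definition of the Model and the Task.** An input $s\in\{0,1\}^N$ is presented by $2N$ input neurons $u_{i,0},u_{i,1}$, of which the neurons $u_{i,s_i}$ fire. We draw $\xi_1,\dots,\xi_m$ independently and uniformly from $\{0,1\}^N$, and let the pool $U_j$ consist of the $N$ neurons that fire on input $\xi_j$. The fraction of $U_j$ that fires on input $s$ is

$$x_j(s)=1-\operatorname{dist}(s,\xi_j)/N,\tag{2.1}$$

where dist denotes Hamming distance. A network may be designed with full knowledge of the pools.

In this section a network is an acyclic directed multigraph. Each edge is a synapse with one release site and a real amplitude. If its presynaptic neuron fires, the synapse transmits with probability $r$, independently of all other synapses. A noninput neuron fires if the sum of the transmitted amplitudes reaches its threshold, which may be any real number. The network is *reliable* if $r=1$. It has *size* at most $M$ if there are at most $M$ noninput neurons, and *depth* at most $d$ if no path has more than $d$ synapses. Connections may skip layers.

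The outputs are disjoint nonempty pools $V_1,\dots,V_m$ of noninput neurons, and $y_j$ is the fraction of $V_j$ that fires. The network *computes $f:[0,1]\to[0,1]$ within $\varepsilon$* if for every $s$, with probability at least $1-1/N$,

$$|y_j-f(x_j(s))|\le\varepsilon\quad\text{for all } j.\tag{2.2}$$

A *synaptic event* is the arrival of a spike at a synapse. We count it whether or not the synapse transmits, so failures are not free. Our upper bounds on the number of events hold for every input. Our lower bounds hold even for the average over all $2^N$ inputs, which we denote by $R$.

**2.2 Cheap Computation Through Unreliable Synapses.**

**Theorem 1.** *Fix a continuous $f:[0,1]\to[0,1]$, an $\varepsilon>0$, and an $r\in(0,1)$. For every choice of the pools, some network of size $O(N)$ and depth 3 computes $f$ within $\varepsilon$, using $O(NL)$ expected synaptic events on every input. All amplitudes are $\pm1$, and each neuron is either excitatory or inhibitory.*

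*Proof.* We first describe the output stage for reliable synapses. Choose an odd $n\ge3$ such that $|f(x)-f(x')|\le\varepsilon/2$ whenever $|x-x'|\le2/n$. For $1\le l<n$, a *$(j,l)$-detector* is a neuron that fires if $x_j\ge(l+\frac14)/n$ and is silent if $x_j\le(l-\frac14)/n$. The states $g_1,\dots,g_{n-1}$ of any such detectors consist of $t$ ones followed by zeros, where $|x_j-t/n|\le2/n$.

Let $V_j$ have $P=\lceil2/\varepsilon\rceil$ neurons. For its $i$th neuron, put $b_l=1$ if $f(l/n)\ge i/P$ and $b_l=0$ otherwise. Let this neuron fire if

$$\sum_{l=1}^{n-1}(b_l-b_{l-1})\,g_l\ \ge\ \tfrac12-b_0.\tag{2.3}$$

The sum equals $b_t-b_0$. Hence the neuron fires if $i/P\le f(x_j)-\varepsilon/2$ and is silent if $i/P>f(x_j)+\varepsilon/2$. This gives equation 2.2.

Now let $A=150n^2/r^2$. In the first layer, each input neuron contacts a relay neuron of its own through $\kappa=\lfloor\log_{1/r}(N/(AL))\rfloor$ excitatory synapses. The relay has threshold $\kappa$. It therefore passes on a spike with probability $p=r^\kappa$, where $AL\le pN\le AL/r$.

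The second layer contains an excitatory and an inhibitory copy of each detector. Each copy of the $(j,l)$-detector receives one synapse from every relay of $U_j$ and has threshold $l\lambda/n$, where $\lambda=prN$. Its input is binomial with mean $\lambda x_j$. By Bernstein's inequality, it violates the specification of a detector with probability at most $2e^{-\lambda/(48n^2)}\le2N^{-3}$.

The third layer realizes each nonzero coefficient in equation 2.3 by a bundle of $J=\lceil AL\rceil$ synapses from the copy of the appropriate sign. Its thresholds are multiplied by $rJ$. The decisions are as intended if every active bundle transmits within $rJ/(4n)$ of its mean. For a given bundle this fails with probability at most $2e^{-r^2J/(8n^2)}\le2N^{-3}$. There are $O(m)$ detectors and bundles, so the total error probability is below $1/N$.

The input neurons cause $N\kappa=O(NL)$ events. On average $pN=O(L)$ relays fire, and each has $O(m)$ synapses. The detectors cause $O(mL)$ events. ∎

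The first layer thus draws a fresh sample of the input in each trial, as dropout does in artificial networks (Srivastava, Hinton, Krizhevsky, Sutskever, & Salakhutdinov, 2014). We show next that no reliable network of similar size or depth has a substitute for this.

**2.3 A Lower Bound for Reliable Synapses.** We need much less than equation 2.2. Fix a level $\mu$, two multiples $\alpha,\beta\in[0,1]$ of $1/N$, and a tolerance $\rho\in[1/L,1]$. Let $z_j(s)=1$ if $y_j\ge\mu$ on input $s$, and $z_j(s)=0$ otherwise. A reliable network *discriminates* if for all $j$ and $s$,

$$|x_j(s)-\alpha|\le\rho\ \Rightarrow\ z_j(s)=0,\qquad |x_j(s)-\beta|\le\rho\ \Rightarrow\ z_j(s)=1.\tag{2.4}$$

**Theorem 2.** *There is an absolute constant $c>0$ such that, with probability at least $1-e^{-\rho^4Nm/32}$ over the pools, the following holds for all $M\ge N$ and $d\ge1$. Every reliable network of size at most $M$ and depth at most $d$ that discriminates satisfies*

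$$R\ \ge\ c\rho^6\max\Big\{\frac{N^2m}{ML^2},\ \frac{Nm^{1/d}}{L}\Big\}.\tag{2.5}$$

**Corollary 1.** *Let $f$ be continuous and $0<\varepsilon<(\max f-\min f)/2$. There is a constant $\rho=\rho(f,\varepsilon)>0$ such that, with probability $1-e^{-\Omega(Nm)}$, equation 2.5 holds for all reliable networks that compute $f$ within $\varepsilon$.*

*Proof.* Put $\mu=(\max f+\min f)/2$. Choose $\rho\le1$ so that $f<\mu-\varepsilon$ within distance $2\rho$ of a minimum point and $f>\mu+\varepsilon$ within distance $2\rho$ of a maximum point. Let $\alpha$ and $\beta$ be the multiples of $1/N$ nearest to these points. Then equation 2.2 implies equation 2.4. ∎

The range of $\varepsilon$ is essentially the largest possible, since a constant output achieves every $\varepsilon>(\max f-\min f)/2$. For $M=O(N)$ the bound is tight up to the factor $L^2$: detectors wired directly to the pools, followed by equation 2.3, use $O(Nm)$ events. For $m=N$, a reliable network that is as economical as the one in Theorem 1 needs both $\Omega(N^2/L^3)$ neurons and $\Omega(L/\ln L)$ layers.

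The proof of Theorem 2 occupies the next two sections. We use the abbreviations

$$h=\rho^2N,\qquad k=\lceil\rho^2m/8\rceil,\qquad F=48RL/h,\tag{2.6}$$

and consider only the first $k$ outputs. Note that $h\ge N/L^2$ and $k\le h/8+1$.

Each input neuron fires on half of the inputs, so at most $2R$ synapses leave the input neurons. More than $\rho N$ coordinates must have such a synapse. Otherwise, take an input with $x_1=\beta$ and overwrite the connected coordinates with those of an input with $x_1=\alpha$. The result violates equation 2.4. Thus

$$R\ge\rho N/2\qquad\text{and}\qquad F\ge2.\tag{2.7}$$

**2.4 Random Pools Rule Out Simple Regions of Constant Response.** A *block* is a pair $(X,z)$, where $X\subseteq\{0,1\}^N$ has density $|X|2^{-N}\ge e^{-h/2}$ and $z\in\{0,1\}^k$. A network *has* this block if $(z_1(s),\dots,z_k(s))=z$ for all $s\in X$.

**Lemma 1.** *Let $\mathcal B$ be a family of at most $e^{kh/4}$ blocks that does not depend on the pools. With probability at least $1-e^{-kh/4}$, no network that discriminates has a block in $\mathcal B$.*

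*Proof.* We use the inequality of McDiarmid (1989). If a function of $N$ independent bits changes by at most 1 when one bit is flipped, then it deviates from its mean by at least $t$ in a given direction with probability at most $e^{-2t^2/N}$.

Fix a block $(X,z)$ and apply this to $\operatorname{dist}(\cdot,X)$. This function vanishes with probability at least $e^{-\rho^2N/2}$, so its mean is at most $\rho N/2$. A second application shows that a uniformly random point is farther than $\rho N$ from $X$ with probability at most $e^{-h/2}$.

Let $\zeta_j$ arise from $\xi_j$ by flipping the first $(1-\beta)N$ bits if $z_j=0$, and the first $(1-\alpha)N$ bits if $z_j=1$. The points $\zeta_1,\dots,\zeta_k$ are independent and uniform. By equation 2.4, the $j$th decision of a discriminating network differs from $z_j$ everywhere within distance $\rho N$ of $\zeta_j$. If the network has the block $(X,z)$, all $k$ points are therefore farther than $\rho N$ from $X$. This has probability at most $e^{-kh/2}$. Summing over $\mathcal B$ proves the lemma. ∎

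**2.5 Low Synaptic Activity Creates Such Regions.** Real weights are an obstacle to a short description of a block, because a threshold function of $q$ variables can require on the order of $q^2$ bits. It will suffice to describe each neuron on most of its inputs, provided that the description is never wrong.

**Lemma 2.** *There is an absolute constant $C$ with the following property. For every finitely supported distribution $\nu$ on $\mathbb R^q$ and every $\eta\in(0,\frac12]$, there is a list of at most $((q+2)/\eta)^{C(q+1)}$ partial Boolean functions, each defined on a set of measure at least $1-\eta$, such that every threshold function extends a member of the list.*

This is a form of the container theorem of Braverman, Kol, Moran, and Saxena (2019). A proof is included in the appendix. We set $\eta=N^{-3}$ and fix one such list for each $\nu$.

*Proof of Theorem 2.* Consider a reliable network that discriminates. Call a noninput neuron *heavy* if it has more than $F$ outgoing synapses, and *light* otherwise. A *skeleton synapse* is the last edge of a path that starts at an input neuron and has only light neurons in its interior. A *skeleton neuron* is the target of a skeleton synapse. Let $W$ be the number of skeleton synapses. Counting them by their sources and by their paths gives

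$$W\le2R+MF,\qquad W\le2R(1+F+\dots+F^{d-1})\le4RF^{d-1}.\tag{2.8}$$

We show that, outside the exceptional event of Lemma 1,

$$W>c_1kh/L\tag{2.9}$$

for a small absolute constant $c_1\le1/12$. Suppose that this fails. In particular $W\le N^2$.

*Step 1: The rest of the network only shifts thresholds.* Order the neurons so that all synapses point forward. A noninput neuron outside the skeleton receives no synapse from an input neuron or a light skeleton neuron. By induction, its state is determined by the states of the earlier heavy skeleton neurons. Once these are fixed, each skeleton neuron is thus a threshold function of the presynaptic states of its skeleton synapses alone.

In the same way, each $z_j$ is then a threshold function of the light skeleton neurons in $V_j$. We append $z_1,\dots,z_k$ to the skeleton as additional heavy units. Since the $V_j$ are disjoint, this adds at most $W$ edges.

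*Step 2: Dividing the inputs into cells.* We process the at most $W+k$ units of the extended skeleton in order. We maintain disjoint nonempty sets of inputs, called cells, on each of which all processed heavy units are constant. Initially the only cell is $\{0,1\}^N$.

Let $v$ be the next unit, with $q$ incoming skeleton edges, and let $X$ be a cell. Let $\nu$ be the distribution of the $q$ presynaptic states when $s$ is uniform on $X$. By step 1, $v$ computes one fixed threshold function of these states throughout $X$. Choose a member of the list for $\nu$ that this function extends, and discard from $X$ the inputs on which that member is undefined. If $v$ is heavy, split the remainder according to the state of $v$.

Altogether a fraction of at most $(W+k)\eta\le1/4$ of the inputs is discarded.

*Step 3: Some final cell is large.* At most a quarter of all inputs cause more than $4R$ events. Hence at least half of the inputs survive and cause at most $4R$ events. On such an input at most $4R/F=h/(12L)$ heavy neurons of the original network fire. Different final cells differ in the state of a heavy skeleton neuron or in some $z_j$. These inputs therefore occupy at most

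$$2^k(W+1)^{h/(12L)}\le2^ke^{h/4}\tag{2.10}$$

cells. One of these cells, $X$, has density at least $2^{-k-1}e^{-h/4}\ge e^{-h/2}$. Together with the constant decisions on it, it is a block of the network.

*Step 4: This block has a short description.* We record three things:

- the ordered graph of the extended skeleton, with its input neurons and heavy units marked;
- the list index chosen for each unit on the way to $X$;
- the states of the heavy units on $X$.

These data determine $X$ without reference to the weights or the pools. Indeed, suppose that we know the current cell and the states of all processed units as functions on it. Then we know $\nu$ and its list. The index identifies the inputs to be discarded and gives the exact state of $v$ on the others. If $v$ is heavy, its recorded state selects the next cell.

The graph and the states take $O((W+k)L)$ bits. By Lemma 2 the index for a unit with $q$ incoming edges takes $O((q+1)L)$ bits, which also sums to $O((W+k)L)$. For sufficiently small $c_1$, all blocks that arise in this way lie in one family of at most $e^{kh/4}$ blocks. This family depends only on $N$, $m$, and $\rho$. Lemma 1 now gives equation 2.9, with exceptional probability at most $e^{-kh/4}\le e^{-\rho^4Nm/32}$.

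*Step 5: Solving for $R$.* Since $M\ge h$, the first inequality in equation 2.8 yields $W\le50MRL/h$. Thus $R\ge c_1kh^2/(50ML^2)$. The second inequality reads $W\le hF^d/(12L)$. Thus $F\ge12c_1k^{1/d}$, that is, $R\ge c_1hk^{1/d}/(4L)$. Inserting $h=\rho^2N$ and $k\ge\rho^2m/8$ gives equation 2.5. ∎

## 3 Recurrent Networks of Spiking Neurons

One might suspect that spike timing, feedback, or dendritic processing lets a deterministic network escape Theorem 2. We show that the trade-off between size and activity survives all of these, as long as the parameters have limited precision.

**3.1 A General Deterministic Model.** A network is now any directed multigraph in which each noninput neuron and each synapse carries a label of $B$ bits. A *model*, fixed before the pools are drawn, assigns deterministic causal dynamics to such networks, in discrete or continuous time. It also specifies how $y_j$ is read from the activity in $V_j$. The labels may encode weights, delays, refractory functions, dendritic locations, or parameters of synaptic depression. The duration of a computation is not restricted.

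We require that neurons interact only through spikes sent along synapses. Precisely, we use two properties.

1. An input neuron without outgoing synapses has no influence on the outputs.
2. Suppose that all synapses leaving a set $Q$ of neurons are deleted. If on some input no neuron of $Q$ fires in one of the two networks, then both networks have the same activity on that input.

The second property expresses that the two runs coincide up to the first spike in $Q$. Synaptic events, their average $R$, and discrimination are defined as before.

**3.2 The Trade-Off Between Size and Activity.**

**Theorem 3.** *There is an absolute constant $c>0$ such that for each model with $B$-bit labels, with probability at least $1-e^{-\rho^4Nm/32}$, every network of size at most $M$, where $M\ge N$, that discriminates satisfies*

$$R\ \ge\ c\rho^6\frac{N^2m}{ML(B+L)}.\tag{3.1}$$

*As in Corollary 1, this applies to networks that compute a continuous $f$ within $\varepsilon<(\max f-\min f)/2$.*

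*Proof.* Property 1 gives equation 2.7, which settles the case $M>N^2$. Let $M\le N^2$, and define heavy neurons as before.

To each input that causes at most $4R$ events, assign the set $H$ of heavy neurons that fire at least once, together with $z=(z_1,\dots,z_k)$. As in equation 2.10, there are at most $2^k(M+1)^{h/(12L)}\le2^ke^{h/4}$ such pairs. Fix a pair $(H,z)$ that occurs on a set of inputs of density at least $e^{-h/2}$.

Let $Q$ consist of the heavy neurons outside $H$, and delete their outgoing synapses. Let $X$ be the set of inputs on which the pruned network makes the decisions $z$ and no neuron of $Q$ fires. By property 2, $X$ contains all inputs assigned to $(H,z)$. By the same property, the original network makes the decisions $z$ throughout $X$. Hence it has the block $(X,z)$.

This block is determined by $Q$, $z$, and the pruned network with its output pools. The pruned network has at most $2R$ synapses from input neurons, $MF$ from light neurons, and $4R$ from $H$. The description therefore takes

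$$k+O\big((6R+MF+M)(B+L)\big)=k+O\big(MRL(B+L)/h\big)$$

bits. If $R\le c_2kh^2/(ML(B+L))$ for a sufficiently small absolute constant $c_2$, this is at most $kh/8$. Lemma 1 excludes all blocks with such descriptions, and equation 3.1 follows. ∎

## 4 Replacing Unreliability by Neurons and Time

The dependence on $M$ and $d$ in Theorem 2 is real. A large and deep reliable network can examine many fixed samples of its input and look each of them up in a table. The constructions below implement the bit sampling of Indyk and Motwani (1998) in the model of section 2.1. For deterministic search structures in the same spirit, see Indyk (2000).

**Theorem 4.** *Each of the following networks exists with probability $1-o(1)$ over the pools.*

*(a) For given $M\ge N$ and $d\ge1$: a reliable network of size at most $M$ and depth at most $d$ in which each $V_j$ is a single neuron that fires if $x_j\ge1-1/L$ and is silent if $x_j\le3/4$. On every input it uses*

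$$O\big(NL^3\max\{Nm/M,\ m^{1/d}\}\big)\tag{4.1}$$

*synaptic events.*

*(b) For fixed continuous $f$ and $\varepsilon>0$, and given $d\ge3$: a reliable network of size at most $N^C$ and depth at most $d$ that computes $f$ within $\varepsilon$ with $O(L^3N^{1+C/d})$ events on every input. Here $C$ depends only on $f$ and $\varepsilon$.*

Any network that solves the recognition task in part a discriminates with $\alpha=0$, $\beta=1$, $\mu=1/2$, and $\rho=1/L$. By Theorem 2, the optimal cost of this task is thus

$$N\max\{Nm/M,\ m^{1/d}\}$$

up to powers of $\log N$, at every size $M\ge N$ and every depth. For $m=N$ and unlimited size, part b shows that the cost in Corollary 1 is $N^{1+\Theta(1/d)}$, again up to powers of $\log N$.

*Proof.* For a given $\ell\le N$, choose $K=C_1N$ subsets of $\{1,\dots,N\}$ of size $\ell$, called samples. We require the following for every set $E$ of coordinates and every $t$: the fraction of samples that meet $E$ in at most $t$ points is within $1/2000$ of the corresponding probability for a uniform random $\ell$-subset. Such samples exist for a large absolute constant $C_1$, by the inequality of Hoeffding (1963) and a union bound over $2^N(\ell+1)$ cases. We fix them independently of the pools.

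Each sample gets a *decoder* with $2^\ell$ leaf neurons, one for each bit string on the sample. Exactly the leaf that matches $s$ fires. For $1\le D\le\ell$, a decoder can be built in $D$ layers with at most $4\ell2^\ell$ neurons and $4\ell^32^{\ell/D}$ events per input (see the appendix).

*(a)* Let $\ell$ be the largest integer with $2^\ell\le\min\{m^{1-1/d},\ M/(C_2NL)\}$, where $C_2$ is a large constant. If $\ell<25$, connect each pool directly to its output neuron. This uses at most $Nm$ events, which in this case is within equation 4.1.

Otherwise $d\ge2$, and we use decoders with $D=\min\{d-1,\ell\}$. A leaf sends a synapse of amplitude 1 to output $j$ if its string equals $\xi_j$ on the sample. All outputs have threshold $0.0015K$.

A uniform $\ell$-subset contains no disagreement between $s$ and $\xi_j$ with probability at least $(1-2/L)^\ell\ge e^{-6}$ if $x_j\ge1-1/L$. This probability is at most $(3/4)^\ell\le e^{-7}$ if $x_j\le3/4$. By the choice of the samples, the outputs are therefore correct on every input.

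The number of synapses leaving a leaf is binomial with mean $m2^{-\ell}$. It exceeds $6m2^{-\ell}+3\log_2N$ with probability at most $N^{-3}$, and there are $O(N^2)$ leaves. Moreover,

$$2^{\ell/D}\le2m^{1/d},\qquad m2^{-\ell}\le2\max\{m^{1/d},\ C_2NLm/M\}.$$

Summing over the samples gives equation 4.1. The size is at most $4K\ell2^\ell+m\le M$ if $C_2$ is large enough.

*(b)* Take the odd integer $n$ from section 2.2, $\ell=\lceil4n^2L\rceil$, and $D=\min\{d-2,\ell\}$. The *agreement* of a leaf with $\xi_j$ is the fraction of its sample on which its string equals $\xi_j$. The detectors are wired as follows.

- If $l/n>1/2$, the $(j,l)$-detector receives amplitude $+1$ from all leaves with agreement at least $l/n$. Its threshold is $K/2$.
- If $l/n<1/2$, it receives amplitude $-1$ from all leaves with agreement below $l/n$. Its threshold is $-K/2$.

In both cases the neuron fires exactly when at least half of the firing leaves have agreement at least $l/n$. By Hoeffding's inequality for sampling without replacement, the agreement on a uniform $\ell$-subset differs from $x_j$ by $1/(4n)$ or more with probability $o(1)$. By the choice of the samples, these neurons are therefore correct detectors on every input. Equation 2.3 provides the last layer.

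Since $n$ is odd, a leaf contacts detectors for pool $j$ only if its agreement with $\xi_j$ differs from $1/2$ by at least $1/(2n)$. Over the choice of $\xi_j$, this has probability at most $2e^{-\ell/(2n^2)}\le2N^{-2}$. A given leaf thus contacts detectors for $t$ or more pools with probability at most $(2/N)^t$. There are $N^{O(1)}$ leaves, so with probability $1-o(1)$ each has $O(1)$ outgoing synapses. The network then has size $N^{O(1)}$ and uses $O(NL^32^{\ell/D})$ events, where $2^{\ell/D}\le2N^{C/d}$. ∎

## 5 Discussion

We have established a precise version of the proposal that synaptic unreliability has a function on the network level. In section 2 we showed that any fixed failure probability between 0 and 1 allows a small, fast network to compute with $N$ random pools at nearly linear synaptic cost. A reliable threshold network that must be accurate on all inputs reaches this cost only with nearly quadratic size and nearly logarithmic depth. In section 3 we saw that richer deterministic dynamics with $O(\log N)$-bit parameters do not remove the requirement on size. Section 4 showed that both parts of the trade-off are attained for pattern recognition, up to logarithmic factors.

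The demand for accuracy on every input is essential. If the input distribution is known in advance, one can freeze a suitable pattern of failures in a feedforward network. By Markov's inequality, this yields a reliable network whose average error rate and average cost are each at most three times as large (compare Yao, 1977). The benefit of fresh failures is that the guarantee holds for whichever inputs later turn out to matter. A reliable network that falls below our bound has inputs on which it is wrong in every trial.

Our lower bounds show that trial-to-trial variability is necessary, but not that it must originate at synapses. Noisy relay neurons would serve equally well in Theorem 1. Furthermore, we have counted activity and not maintenance, and the network in Theorem 1 still contains on the order of $Nm$ synapses onto its detectors. The results are asymptotic and concern random pools rather than explicitly given ones. For a fixed function such as $x/2$, the exact cost at polynomially superlinear sizes remains open. It may be higher than our bound.

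## Appendix

**A.1 Proof of Lemma 2.** We use the triangulation of an arrangement from Clarkson (1988), as do Braverman et al. (2019). Put $a=q+1$. After appending a constant coordinate, a threshold function tests whether $w\cdot p\ge0$, with $w,p\in\mathbb R^a$.

For a set $T$ of at most $a$ vectors, call $p$ *undecided* by $T$ if $t\cdot p>0>t'\cdot p$ for some $t,t'\in T$. The set of undecided points is an intersection of two unions of at most $a$ halfspaces. Such sets have VC dimension $O(a^2\log(a+1))$. For a family of VC dimension $\Delta$ and any distribution, there is a set of $O((\Delta/\eta)\log(\Delta/\eta))$ points that meets every member of measure greater than $\eta$ (Haussler & Welzl, 1987). Let $S$ be such a set for $\nu$, enlarged by the coordinate vectors, and put $\omega=|S|+1$.

The hyperplanes $\{w:w\cdot p=0\}$ for $p\in S$ divide $\mathbb R^a$ into $\omega^{O(a)}$ relatively open cones, called faces. Because of the coordinate vectors, their closures contain no line. For each face $\sigma\ne\{0\}$, fix a nonzero vector $t(\sigma)$ on an extreme ray of its closure.

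Let $w\ne0$ lie in the face $\sigma_1$. Subtract from $w$ the largest multiple of $t(\sigma_1)$ that leaves it in the closure of $\sigma_1$. This multiple is positive and finite, and the result lies in a boundary face $\sigma_2$ of lower dimension. Repeat this until 0 is reached. Then $w$ is a combination with strictly positive coefficients of $T=\{t(\sigma_1),t(\sigma_2),\dots\}$, and $|T|\le a$. For $w=0$ take $T=\emptyset$.

All of $T$ lies in the closure of $\sigma_1$. Hence no point of $S$ is undecided by $T$, and the undecided points have measure at most $\eta$. For every other $p$, we have $w\cdot p\ge0$ exactly when $t\cdot p\ge0$ for all $t\in T$. Thus $T$ defines a partial function of the required kind.

It remains to count the chains $\sigma_1,\sigma_2,\dots$. Each is a subchain of one in which the dimension drops by 1 at every step, and each such step is specified by a hyperplane from $S$. At most $(2\omega)^a$ chains therefore start at a given face. The total number is $\omega^{O(a)}\le((q+2)/\eta)^{C(q+1)}$. ∎

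**A.2 The Decoder of Section 4.** Divide the sample into $D$ nonempty groups of at most $\lceil\ell/D\rceil$ coordinates. For $0\le t<D$, layer $t$ contains a neuron $(\pi,i,b)$ for each assignment $\pi$ to the first $t$ groups, each coordinate $i$ of the sample, and each bit $b$. It is to fire exactly when $s$ agrees with $\pi$ and $s_i=b$. Layer 0 consists of the input neurons themselves.

If $\pi'$ extends $\pi$ by one group, then $(\pi',i,b)$ is the conjunction of $(\pi,i,b)$ and the neurons $(\pi,i',\pi'_{i'})$ for $i'$ in the new group. The leaf for a complete assignment $\pi'$ is the conjunction of these last neurons alone. Each conjunction is a threshold neuron with amplitudes 1.

The lengths of the assignments increase strictly from layer to layer, so there are at most $4\ell2^\ell$ neurons. In each layer before the last, exactly $\ell$ neurons fire. Each contacts only neurons whose assignment extends its own by one group, and there are at most $2\ell\,2^{\lceil\ell/D\rceil}$ of these. The number of events is thus at most $4D\ell^22^{\ell/D}\le4\ell^32^{\ell/D}$.
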